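# An Optimal Barrier for Robust Conic Quadratic Inequalities over an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conic quadratic inequality whose data depend affinely on a parameter in an ellipsoid holds robustly if and only if an associated $m\times n$ matrix maps one second order cone into another. The known general description of these matrices by a linear matrix inequality (LMI) has order $(n-1)(m-1)$. For $3\le n\le m$ we give an explicit self-concordant barrier for this cone with parameter $n+1$, and prove that this is the smallest possible value. The barrier is obtained by optimizing the multiplier in the S-procedure, although the S-procedure is nonconvex here. By contrast, every exact description by LMIs of total order $k$ and $\ell$ second order cone constraints has $k+\ell\ge (n-2)^2/4$. We also treat compact domains on which the relevant scalar inequalities have an exact certificate of order $N$, and obtain a barrier with parameter $2N$. The results apply to robust linear programs with both data and implementation errors.

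**Keywords:** Self-Concordant Barrier, Second Order Cone, S-Procedure, Robust Optimization, Linear Matrix Inequalities.

**AMS subject classification:** 15A48, 90C22, 90C51.

## 1 Introduction

Let $\mathcal C$ be a closed convex cone and let $D$ be a set of parameters. A robust conic constraint requires a mapping $f$, whose coefficients contain the decision variables, to satisfy $f(D)\subseteq\mathcal C$. Luo, Sturm and Zhang [13] asked for finite convex representations of the cone of such mappings, so that interior point methods can be applied to it. For scalar quadratic functions, the S-lemma [18] and its extensions [17] give small LMIs. For the positive semidefinite cone, the membership problem is NP-hard already for affine mappings on a ball; see [13, Proposition 2.1].

The second order cone lies between these cases. The affine mappings from a ball into it form the cone of *Lorentz-positive matrices*
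$$\mathcal P_{n,m}=\{M\in\mathbb R^{m\times n}\mid M\,\mathrm{SOC}(n)\subseteq \mathrm{SOC}(m)\}.$$
In the notation of [13], this is the bi-linear positive cone $\mathcal B_+(\mathrm{SOC}(m),\mathrm{SOC}(n))$. It underlies robust conic quadratic programming with ellipsoidal uncertainty [1, Chapter 6] and the model of linear programming with implementation errors in [13, Section 5]. It is also used in beamforming [10] and in nonconvex quadratic optimization [3].

Loewy and Schneider [12] showed that, up to sign, $M$ is Lorentz-positive if and only if
$$M^TJM-\lambda J\succeq 0\quad\text{for some }\lambda\ge 0, \tag{1}$$
apart from exceptional matrices of rank one. Here $J=\mathrm{diag}(1,-1,\dots,-1)$. Condition (1) is not convex in $M$ for fixed $\lambda$, so it does not directly yield a convex program. Hildebrand [9] found an LMI description of $\mathcal P_{n,m}$. It has order $(n-1)(m-1)$ and uses $\binom{n-1}{2}\binom{m-1}{2}$ auxiliary variables. To our knowledge, no barrier with parameter of smaller order than $nm$ was known for general $n$ and $m$.

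We show that the nonconvex condition (1) gives the best barrier there is. For $3\le n\le m$, the function
$$F(M)=\min_{\lambda>0,\ M^TJM-\lambda J\succ0}\Big\{-\log\det(M^TJM-\lambda J)+\frac{n-1}{2}\log\lambda\Big\} \tag{2}$$
is a self-concordant barrier for $\mathcal P_{n,m}$ with parameter $n+1$, and no barrier has a smaller parameter. Evaluating it requires one eigenvalue problem of order $n$ and one monotone scalar equation. We also prove that every exact description by LMIs of total order $k$ and $\ell$ second order cone constraints has $k+\ell\ge(n-2)^2/4$. Thus for $m=n$ the order of Hildebrand's LMI is optimal up to a constant factor, and (2) improves quadratically on the standard barrier of every such description.

The construction extends beyond the ball. Suppose that the scalar functions $f^TJf$ lie in a space in which nonnegativity on a compact domain has an exact certificate of order $N$, in the sense of Section 4. Then the mappings $f$ into a second order cone of any dimension admit a barrier with parameter $2N$. Examples are balls cut by a half-space, and robust $3\times3$ LMIs over a ball.

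Several earlier constructions are related to ours. Formula (2) resembles the barrier of Nesterov and Nemirovskii for the epigraph of the spectral norm [15, Chapter 5], which is a section of $\mathcal P_{n,m}$. Partial minimization is known to preserve self-concordance [15], but that rule needs a jointly convex function. Kapelevich, Coey and Vielma [11] gave barriers with parameter independent of $m$ for the duals of cones of sums of squares in the algebra of the second order cone. Our bound on LMIs uses the factorization of Gouveia, Parrilo and Thomas [8], and the localization at a generic point introduced by Scheiderer [16]; see also Fawzi [7].

Section 2 collects the facts on barriers that we need. Section 3 treats the ball and Section 4 general domains. The size of LMI descriptions is studied in Section 5, and applications follow in Section 6.

We write $\mathrm{SOC}(n)=\{y\in\mathbb R^n\mid y_1\ge0,\ y^TJy\ge0\}$. The order of $J$ is determined by the context. The relation $A\succeq0$ ($A\succ0$) means that $A$ is symmetric and positive semidefinite (definite). Further, $A\bullet B=\mathrm{tr}\,AB^T$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal K^*$ is the dual cone of $\mathcal K$.

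## 2 Cones of Nonnegative Mappings and Their Barriers

Let $\mathcal F$ be a finite-dimensional space of mappings from $D$ to $\mathbb R^m$, with $m\ge2$. The cones in this paper have the form
$$\mathcal K=\{f\in\mathcal F\mid f(D)\subseteq\mathrm{SOC}(m)\}. \tag{3}$$
They will all be proper, that is, closed, convex and pointed, with nonempty interior.

A *$\nu$-barrier* for a proper cone $\mathcal K$ is a smooth convex function $F$ on $\mathrm{int}\,\mathcal K$ that tends to $+\infty$ at the boundary and satisfies
$$F(\tau x)=F(x)-\nu\log\tau,\qquad |D^3F(x)[h,h,h]|\le2\big(D^2F(x)[h,h]\big)^{3/2} \tag{4}$$
for all $x\in\mathrm{int}\,\mathcal K$, $\tau>0$ and $h$. It is a logarithmically homogeneous self-concordant barrier with parameter $\nu$ in the sense of [15]. We quote two standard results.

**Proposition 2.1** ([15, Section 2.4]). *If $F$ is a $\nu$-barrier for $\mathcal K$, then $-\nabla F$ maps $\mathrm{int}\,\mathcal K$ bijectively onto $\mathrm{int}\,\mathcal K^*$. The relation $F_*(-\nabla F(x))=-\nu-F(x)$ defines a $\nu$-barrier $F_*$ for $\mathcal K^*$.*

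**Proposition 2.2** ([14, Theorem 4.3.1]). *Let $p_0,\dots,p_n\in\mathcal K$ and $x=\sum_i p_i\in\mathrm{int}\,\mathcal K$. Suppose that $\beta_i>0$ and $x-\beta_ip_i\notin\mathrm{int}\,\mathcal K$ for each $i$. Then every self-concordant barrier for $\mathcal K$ has parameter at least $\sum_i1/\beta_i$.*

Our barriers are optimal values of auxiliary problems. The next observation lets us compute their first three derivatives along a line while choosing the second derivative of the auxiliary variables freely.

**Lemma 2.3.** *Let $\Psi(t,z)$ be smooth, and let $z(t)$ be a smooth curve with $\nabla_z\Psi(t,z(t))=0$ for $t$ near $0$. If $\tilde z(t)=z(t)+O(t^2)$, then*
$$\Psi(t,\tilde z(t))=\Psi(t,z(t))+O(t^4).$$

**Proof.** By Taylor's theorem in $z$, the difference is $O(\|\tilde z(t)-z(t)\|^2)$. **Q.E.D.**

## 3 Robust Conic Quadratic Inequalities

In this section $D$ is the unit ball of $\mathbb R^{n-1}$ and $f(x)=M\binom1x$, so that (3) is $\mathcal P_{n,m}$. We assume $n\ge3$; for $n=2$ the cone is a product of two second order cones. Transposition identifies $\mathcal P_{n,m}$ with $\mathcal P_{m,n}$, so we also assume $n\le m$.

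**Proposition 3.1** (S-lemma [18]). *Let $A$ be symmetric. Then $y^TAy\ge0$ for all $y\in\mathrm{SOC}(n)$ if and only if $A-\lambda J\succeq0$ for some $\lambda\ge0$.*

To see the nonconvexity of (1), take $s>0$, $c=\sqrt{1+s^2}$ and
$$M_\pm=\begin{bmatrix}c&\pm s&0\\ \pm s&c&0\\0&0&I\end{bmatrix}.$$
Both matrices satisfy (1) with $\lambda=1$, but their midpoint satisfies it only with $\lambda=c^2$.

Put $Z(M,\lambda)=M^TJM-\lambda J$. We shall often use that a matrix of the form $G^TJG$ has at most one positive eigenvalue.

**Lemma 3.2.** *A matrix $M$ lies in $\mathrm{int}\,\mathcal P_{n,m}$ if and only if $M_{11}>0$ and $Z(M,\lambda)\succ0$ for some $\lambda>0$. In that case there is a matrix $T$ with*
$$T^TJT=J,\qquad T^TM^TJMT=\mathrm{diag}(\lambda_0,-\lambda_1,\dots,-\lambda_{n-1}), \tag{5}$$
*where $\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$ are the eigenvalues of $JM^TJM$. Moreover, $Z(M,\lambda)\succ0$ exactly for $\lambda_1<\lambda<\lambda_0$.*

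**Proof.** The interior consists of the matrices that map $\mathrm{SOC}(n)\setminus\{0\}$ into $\mathrm{int}\,\mathrm{SOC}(m)$. For such a matrix, Proposition 3.1 applies to $M^TJM-\epsilon I$ for small $\epsilon>0$. This gives $Z(M,\lambda)\succ0$, and a small perturbation makes $\lambda$ positive.

Conversely, if $Z(M,\lambda)\succ0$ and $\lambda>0$, then $(My)^TJMy>0$ on the connected set $\mathrm{SOC}(n)\setminus\{0\}$. Hence $(My)_1$ has constant sign there, namely the sign of $M_{11}$.

Diagonalizing $Z(M,\lambda)$ and $J$ simultaneously by a congruence gives (5), with $\lambda_0>\lambda>\lambda_i$ for $i\ge1$. Since $\lambda_0>0$ and $M^TJM$ has at most one positive eigenvalue, $\lambda_i\ge0$. The remaining assertions follow from (5). **Q.E.D.**

By (5), the function minimized in (2) is
$$\Phi(M,\lambda)=-\log(\lambda_0-\lambda)-\sum_{i=1}^{n-1}\log\frac{\lambda-\lambda_i}{\sqrt\lambda}. \tag{6}$$
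It tends to $+\infty$ at both ends of $(\lambda_1,\lambda_0)$, also when $\lambda_1=0$. The equation $2\lambda\,\partial\Phi/\partial\lambda=0$ reads
$$\frac{\lambda_0+\lambda}{\lambda_0-\lambda}-1-\sum_{i=1}^{n-1}\frac{\lambda+\lambda_i}{\lambda-\lambda_i}=0. \tag{7}$$
The left side has a positive derivative. So there is a unique minimizer $\lambda(M)$, and $\partial^2\Phi/\partial\lambda^2>0$ there. The implicit function theorem, applied to the expression in (2), shows that $\lambda(M)$ and $F(M)$ are smooth.

**Theorem 3.3.** *For $3\le n\le m$, the function $F$ in (2) is an $(n+1)$-barrier for $\mathcal P_{n,m}$.*

The proof needs two lemmas. Call a matrix $G\in\mathbb R^{m\times n}$ *exceptional* if $G^TJG\preceq0$, or if $G^TJG+\tau J$ is singular for some $\tau>0$. Nonzero multiples of an exceptional matrix are exceptional.

**Lemma 3.4.** *Let $M\in\mathrm{int}\,\mathcal P_{n,m}$ and $H\in\mathbb R^{m\times n}$. Then $H-\alpha M$ is exceptional for some real $\alpha$.*

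**Proof.** By (5), $\pm M$ are not exceptional. It therefore suffices to find an exceptional matrix among $G_\phi=M\cos\phi+H\sin\phi$, $0\le\phi\le\pi$. Suppose that there is none, and consider
$$K(\phi,\theta)=(1-\theta)\,G_\phi^TJG_\phi+\theta J,\qquad 0\le\theta\le1.$$
For $\theta>0$ this matrix is nonsingular, so it has the inertia of $J$. For $\theta=0$ it has at most one positive eigenvalue and is not negative semidefinite. Thus it always has exactly one positive eigenvalue.

The rectangle of parameters is simply connected, so we can choose a unit eigenvector $v(\phi,\theta)$ for this eigenvalue continuously. Since $K(\phi,1)=J$, the vector $v(\phi,1)$ does not depend on $\phi$. Since $K(0,\theta)=K(\pi,\theta)$, continuity then gives $v(0,\theta)=v(\pi,\theta)$ for all $\theta$.

The vector $w(\phi)=G_\phi v(\phi,0)$ satisfies $w(\phi)^TJw(\phi)>0$, so its first coordinate never vanishes. But $w(\pi)=-w(0)$, a contradiction. **Q.E.D.**

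**Lemma 3.5.** *Let $n\ge3$, and let $r_1\ge\dots\ge r_{2n}$ and $s_1\le s_2$ be real numbers with*
$$r_{n-1}\ge s_2,\qquad r_n\ge s_1,\qquad r_{n+1}\le s_2,\qquad r_{n+2}\le s_1. \tag{8}$$
*Put $\mu_k=\sum_jr_j^k-\frac{n-1}2(s_1^k+s_2^k)$. Then $\mu_2\ge0$ and $|\mu_3|\le\mu_2^{3/2}$.*

**Proof.** For $x>0$ let
$$w(x)=\#\{j\mid r_j>x\}-\tfrac{n-1}2\,\#\{i\mid s_i>x\}.$$
Then $w(x)=0$ for $x\ge r_1$. For $0<x<r_1$ we have $w(x)\ge1$:

- if $x\ge s_2$, the second term vanishes;
- if $s_1\le x<s_2$, then $w(x)\ge(n-1)-\frac{n-1}2\ge1$;
- if $x<s_1$, then $w(x)\ge n-(n-1)=1$.

Hence $a(x)=\int_0^x2u\,w(u)\,du\ge x^2$ wherever $w(x)\ne0$. The positive $r_j$ and $s_i$ contribute $a_+=a(\infty)$ to $\mu_2$. Their contribution to $\mu_3$ is nonnegative and equals
$$b_+=\int_0^\infty3x^2w(x)\,dx=\frac32\int_0^\infty x\,a'(x)\,dx\le\frac32\int_0^\infty\sqrt{a(x)}\,a'(x)\,dx=a_+^{3/2}.$$
The conditions (8) are preserved when all signs are changed and the numbers are reordered. So the negative numbers contribute $a_-\ge0$ to $\mu_2$ and $-b_-$ to $\mu_3$, where $0\le b_-\le a_-^{3/2}$. Thus $|\mu_3|\le\max(b_+,b_-)\le(a_++a_-)^{3/2}$. **Q.E.D.**

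**Proof of Theorem 3.3.** We have $\Phi(\tau M,\tau^2\lambda)=\Phi(M,\lambda)-(n+1)\log\tau$, which gives the homogeneity in (4).

Suppose that interior points $M_k$ converge to $M$ and that $F(M_k)$ is bounded above. The first diagonal entry of $Z(M_k,\lambda_0)\succeq0$ shows that $\lambda_0\le(M_k)_{11}^2$. By (6), $e^{-F(M_k)}\le\lambda_0\,\lambda(M_k)^{(n-1)/2}$. So a subsequence of $\lambda(M_k)$ converges to some $\lambda>0$. The limit $Z(M,\lambda)$ is positive semidefinite with positive determinant, and $M_{11}\ge\sqrt\lambda$. By Lemma 3.2, $M$ is an interior point. Hence $F$ tends to $+\infty$ at the boundary.

Now fix an interior point $M$ and a direction $H$, and write $\lambda(M+tH)=\lambda+\lambda't+O(t^2)$. For any real $\kappa$, Lemma 2.3 gives
$$F(M+tH)=\Phi(M+tH,\ \lambda+\lambda't+\kappa t^2)+O(t^4). \tag{9}$$
We shall choose $\kappa$ so that the determinant on the right has only real roots. Substituting $t=-1/\alpha$ and multiplying by $\alpha^2$, define
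$$q(\alpha)=\lambda\alpha^2-\lambda'\alpha+\kappa,\qquad W(\alpha)=(H-\alpha M)^TJ(H-\alpha M)-q(\alpha)J.$$
The leading coefficient of $W$ is $Z(M,\lambda)\succ0$. Let $s_1,s_2$ be the roots of $q$, and let $r_1,\dots,r_{2n}$ be those of $\det W$. Then (9) becomes
$$F(M+tH)=F(M)-\sum_{j=1}^{2n}\log(1+r_jt)+\frac{n-1}2\sum_{i=1}^2\log(1+s_it)+O(t^4).$$
In the notation of Lemma 3.5, the second and third derivatives at $t=0$ are $\mu_2$ and $-2\mu_3$. Convexity and the inequality in (4) will follow if the roots are real and satisfy (8).

We use the following counting rule. If $W(s)$ has at least $j$ nonpositive eigenvalues, then $\det W$ has at least $j$ roots in $[s,\infty)$ and at least $j$ roots in $(-\infty,s]$, counted with multiplicity. Indeed, each of the $j$ smallest eigenvalues of $W(\alpha)$ is continuous and is positive for large $|\alpha|$, so it vanishes somewhere on each half-line. A point at which $d$ eigenvalues vanish is a root of multiplicity at least $d$.

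By Lemma 3.4, $G=H-\alpha^*M$ is exceptional for some $\alpha^*$. If $G^TJG\preceq0$, put $\tau=0$. Otherwise take $\tau>0$ with $G^TJG+\tau J$ singular. Choose $\kappa$ so that $q(\alpha^*)=-\tau$. Then the roots of $q$ are real, and $s_1\le\alpha^*\le s_2$. Each matrix
$$W(s_i)=(H-s_iM)^TJ(H-s_iM)$$
has at least $n-1$ nonpositive eigenvalues. So $\det W$ has at least $n-1$ roots in $[s_2,\infty)$ and at least $n-1$ roots in $(-\infty,s_1]$.

If $\tau>0$, then $s_1<\alpha^*<s_2$, and $\alpha^*$ is a further root of $\det W$. We have found $2n-1$ real roots, so the last one is real too, and (8) holds.

If $\tau=0$, then $W(\alpha^*)\preceq0$. For $\delta>0$, the counting rule shows that $\det(W(\alpha)-\delta I)$ has $n$ roots strictly on each side of $\alpha^*$. Letting $\delta\to0$, we find that all $r_j$ are real and $r_n\ge\alpha^*\ge r_{n+1}$. Again (8) holds. **Q.E.D.**

The parameter in Theorem 3.3 cannot be lowered.

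**Theorem 3.6.** *For $3\le n\le m$, every self-concordant barrier for $\mathcal P_{n,m}$ has parameter at least $n+1$.*

**Proof.** We take $m=n$; for $m>n$, append zero rows to the matrices below. Let $y_1,\dots,y_n$ be a basis of $\mathbb R^n$ consisting of boundary points of $\mathrm{SOC}(n)$, and define $z_i$ by $z_i^TJy_j=\delta_{ij}$. Since $n\ge3$, the point $\sum_{j\ne i}y_j$ lies in $\mathrm{int}\,\mathrm{SOC}(n)$. It is $J$-orthogonal to $z_i$, so $z_i^TJz_i<0$. The reflection
$$E_i=I-\frac{2z_iz_i^TJ}{z_i^TJz_i}$$
preserves $J$ and fixes $y_j$ for $j\neq i$. In particular it fixes an interior point of $\mathrm{SOC}(n)$, so it belongs to $\mathcal P_{n,n}$.

Let $M=I+\epsilon\sum_iE_i$ with $\epsilon>0$, and let $0\ne y\in\mathrm{SOC}(n)$. If $My$ were a boundary point, every $E_iy$ would be parallel to $y$. As $z_i$ is not parallel to $y$, this would give $z_i^TJy=0$ for all $i$, which is impossible. Thus $M$ is an interior point.

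The matrix $M-\epsilon E_i$ maps $y_i$ to a multiple of itself, so it is not an interior point. Neither is $M-\beta I$ for $\beta=M_{11}=1+O(\epsilon)$, because its first entry vanishes. Proposition 2.2 gives the lower bound $n+1/\beta$. Let $\epsilon\to0$. **Q.E.D.**

The dual cone
$$\mathcal P_{n,m}^*=\mathrm{cone}\{xy^T\mid x\in\mathrm{SOC}(m),\ y\in\mathrm{SOC}(n)\}$$
has an equally explicit barrier.

**Corollary 3.7.** *Let $3\le n\le m$ and $S\in\mathrm{int}\,\mathcal P^*_{n,m}$. The eigenvalues of $JS^TJS$ are real and can be ordered as $\eta_0>\eta_1\ge\dots\ge\eta_{n-1}\ge0$. With $\gamma_i=\sqrt{1+\lambda\eta_i}$, the equation $\gamma_0=1+\sum_{i\ge1}\gamma_i$ has a unique root $\lambda>0$. Evaluated at this root,*
$$\frac{n+1}2\log\lambda-\log(\gamma_0-1)-\sum_{i=1}^{n-1}\log(\gamma_i+1)$$
*is an $(n+1)$-barrier for $\mathcal P_{n,m}^*$.*

**Proof.** By Proposition 2.1, $S=-\nabla F(M)=2JMZ(M,\lambda)^{-1}$ for an interior point $M$ and $\lambda=\lambda(M)$. By (5), the eigenvalues of $JS^TJS$ are $\eta_i=4\lambda_i/(\lambda-\lambda_i)^2$. Hence $\gamma_i=(\lambda+\lambda_i)/|\lambda-\lambda_i|$, and the stated equation is (7). It shows that $\eta_0$ is the largest eigenvalue.

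In terms of $\theta=1/\lambda$, the equation is
$$\sqrt\theta-\sqrt{\theta+\eta_0}+\sum_{i\ge1}\sqrt{\theta+\eta_i}=0.$$
The left side is strictly increasing, so the root is unique. Finally, substitute $\lambda_0-\lambda=2\lambda/(\gamma_0-1)$ and $\lambda-\lambda_i=2\lambda/(\gamma_i+1)$ into (6). The stated function equals $-F(M)$, and hence $F_*(S)$, up to an additive constant. **Q.E.D.**

## 4 General Robust Conic Quadratic Inequalities

We now let $D$ be any compact set. Let $\mathcal U$ be a finite-dimensional space of continuous functions on $D$ that contains a strictly positive function. We take $\mathcal F=\mathcal U^m$ in (3). The interior of $\mathcal K$ then consists of the mappings with $f(D)\subseteq\mathrm{int}\,\mathrm{SOC}(m)$.

Let $\Omega$ be a product of positive semidefinite cones and second order cones. Its *order* $N$ is the sum of the orders of the matrix blocks, plus two for each second order cone. We use the associated Euclidean Jordan algebra [6], with identity $e$, determinant $\det$, and inner product $\langle A,Q\rangle=\mathrm{tr}(A\circ Q)$. For matrix blocks, these notions and the powers of an element have their usual meaning.

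A continuous map $B:D\to\Omega$ defines a linear map $\mathcal A$ by $(\mathcal AZ)(x)=\langle B(x),Z\rangle$. Let $\mathcal V$ be the range of $\mathcal A$. We call $B$ an *exact certificate of order $N$* for $\mathcal U$ if:

1. $\mathcal V$ contains all products of two functions in $\mathcal U$;
2. every $v\in\mathcal V$ that is nonnegative on $D$ equals $\mathcal AZ$ for some $Z\in\Omega$;
3. the only $Z\in\Omega$ with $\mathcal AZ=0$ is $Z=0$.

**Theorem 4.1.** *Suppose that $\mathcal U$ has an exact certificate of order $N$. Then for every $m\ge2$,*
$$F(f)=\min\{-\log\det Z\mid Z\in\mathrm{int}\,\Omega,\ \mathcal AZ=f^TJf\} \tag{10}$$
*is a $2N$-barrier for the cone (3).*

**Proof.** Let $f\in\mathrm{int}\,\mathcal K$. For small $\epsilon>0$, the function $f^TJf-\epsilon\mathcal Ae$ is nonnegative, so (10) is feasible by conditions 1 and 2. Condition 3 implies $\|Z\|\le C\|\mathcal AZ\|$ on $\Omega$ for some constant $C$. The feasible set is therefore bounded. Since $-\log\det$ has a positive definite Hessian, the minimizer is unique and depends smoothly on $f$. Clearly $F(\tau f)=F(f)-2N\log\tau$.

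Suppose that $f_k\to f$ and that $F(f_k)$ is bounded above. A subsequence of the minimizers converges to some $Z\in\mathrm{int}\,\Omega$ with $\mathcal AZ=f^TJf$. The map $B$ does not vanish, because $\mathcal V$ contains a positive function. Hence $f^TJf>0$ on $D$, and $f$ is an interior point. So $F$ tends to $+\infty$ at the boundary.

Fix an interior point $f$ and a direction $h$. An automorphism of $\Omega$ takes the minimizer to $e$ and changes $\log\det$ by a constant. After changing $B$ accordingly, we may write the minimizer for $f+th$ as $e+2tA+O(t^2)$. Then
$$\mathcal Ae=f^TJf,\qquad\mathcal AA=f^TJh.$$
At each point of $D$ we have
$$(f^TJf)(h^TJh)\le(f^TJh)^2=\langle B,A\rangle^2\le\langle B,e\rangle\langle B,A^2\rangle.$$
The first inequality holds because $f^TJf>0$ and $J$ is not positive definite on any plane. The second holds because $\langle B,(A-\theta e)^2\rangle\ge0$ for all real $\theta$. Thus $\mathcal A(A^2)-h^TJh$ is a nonnegative element of $\mathcal V$. By condition 2, it equals $\mathcal AQ$ for some $Q\in\Omega$.

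The curve
$$\tilde Z(t)=(e+tA)^2-t^2Q$$
satisfies $\mathcal A\tilde Z(t)=(f+th)^TJ(f+th)$. It differs from the minimizer by an element of $\ker\mathcal A$ of size $O(t^2)$. Apply Lemma 2.3 with $z$ ranging over $\ker\mathcal A$, and expand the logarithm. This gives
$$F(f+th)=F(f)-2t\,\mathrm{tr}A+t^2(\mathrm{tr}A^2+\mathrm{tr}\,Q)-t^3\Big(\frac23\mathrm{tr}A^3+2\langle A,Q\rangle\Big)+O(t^4).$$

Let $A=\sum_{i=1}^Na_ic_i$ be a spectral decomposition, and put $q_i=\langle Q,c_i\rangle^{1/2}$. Then
$$D^2F(f)[h,h]=\sum_{i=1}^N\big[(a_i+q_i)^2+(a_i-q_i)^2\big],$$
$$D^3F(f)[h,h,h]=-2\sum_{i=1}^N\big[(a_i+q_i)^3+(a_i-q_i)^3\big].$$
Convexity and the inequality in (4) follow. **Q.E.D.**

For fixed $f$, problem (10) is a convex analytic center problem whose size does not depend on $m$. We list three cases. In the first two, $\mathcal U$ is the space of affine functions on $\mathbb R^{n-1}$ and $y=\binom1x$.

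1. **The ball.** By the S-lemma, $B(x)=(yy^T,\ y^TJy)$ is an exact certificate. The parameter is $2n+2$, twice that of Theorem 3.3.

2. **A ball cut by a half-space.** Let $D=\{x\mid\|x\|\le1,\ a^Ty\ge0\}$, and suppose that both inequalities are strict at some point. Sturm and Zhang [17] proved that every quadratic function nonnegative on $D$ has the form
$$y^TZy+\lambda\,y^TJy+(a^Ty)(\psi^Ty),\qquad Z\succeq0,\ \lambda\ge0,\ \psi\in\mathrm{SOC}(n).$$
So $B(x)=(yy^T,\ y^TJy,\ (a^Ty)y)$ is an exact certificate, and the parameter is $2n+6$. For the scalar problem with several non-intersecting cuts, see [4].

3. **Robust $3\times3$ LMIs.** Let $D$ be the unit sphere in $\mathbb R^3$, and let $\mathcal U$ be the space of quadratic forms. By Hilbert's theorem, every nonnegative ternary quartic form is a sum of squares [5]. This gives an exact certificate of order $6$. For $f(x)=(x^TA_0x,\dots,x^TA_{m-1}x)$, the condition $f(D)\subseteq\mathrm{SOC}(m)$ says that
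$$A_0+\sum_{i=1}^{m-1}u_iA_i\succeq0\quad\text{for all }\|u\|\le1.$$
These robust LMIs therefore have a barrier with parameter $12$, whatever the number of uncertain parameters.

We do not claim that the parameters in the last two cases are optimal. The examples also do not include the $2\times2$ quadratic matrix inequalities over a general ball considered in [13], for which Theorem 4.1 would need a certificate for quartics on the ball.

## 5 The Size of LMI Representations

A *representation of size $(k,\ell)$* of $\mathcal P_{n,m}$ is a description
$$\mathcal P_{n,m}=\{M\mid (M,w)\in L\text{ and }\mathcal G(M,w)\in\Omega\text{ for some }w\}.$$
Here $L$ is an affine space and $\mathcal G$ is an affine map. The cone $\Omega$ is a product of real positive semidefinite cones of total order $k$ and of $\ell$ second order cones. Neither the number of auxiliary variables nor the dimensions of the second order cones are restricted. The standard barrier of $\Omega$ has parameter $k+2\ell$.

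**Theorem 5.1.** *Let $3\le n\le m$. Every representation of $\mathcal P_{n,m}$ of size $(k,\ell)$ satisfies $k+\ell\ge(n-2)^2/4$.*

**Proof.** The claim is trivial for $n=3$, so let $p=n-2\ge2$. Setting the last $m-n$ rows of $M$ to zero, we may assume $m=n$.

For $x\in\mathbb R^p$ put $\omega(x)=(1+\|x\|^2,\ 1-\|x\|^2,\ 2x)$. The rays through these vectors are dense in the boundary of $\mathrm{SOC}(n)$. So the functions
$$f_M(z)=\omega(x)^TM\omega(y),\qquad z=(x,y),\quad M\in\mathcal P_{n,n},$$
are exactly the nonnegative polynomials in
$$\mathrm{span}\{1,x_i,\|x\|^2\}\otimes\mathrm{span}\{1,y_j,\|y\|^2\}.$$
This family is invariant under translations and dilations of $z$.

*Step 1: sums of squares.* Replace $L$ by the affine hull of the feasible set, and $\Omega$ by its smallest face containing the image of that set. This does not increase $k+\ell$, and it makes the system strictly feasible.

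For each $z$, the minimum of $f_M(z)$ over $M\in\mathcal P_{n,n}$ is zero. Conic duality gives $B(z)\in\Omega$ with $f_M(z)=B(z)\bullet\mathcal G(M,w)$ on $L$. Thus, as in [8],
$$f_M(z)=B(z)\bullet A_M\quad\text{for some }A_M\in\Omega\text{ independent of }z.$$
We may choose $B$ semialgebraic, and semialgebraic maps are analytic on a dense open set [2].

Consider a matrix block $B_0$ of $B$, of order $d$. Its contribution to $f_M$ is a sum of terms $\|u(z)\|^2$, with $u$ in the space $\{B_0^{1/2}a\mid a\in\mathbb R^d\}$. This space has dimension at most $d$.

Consider next a second order cone block $(\beta,b)$ of $B$, of dimension $d\ge2$. On a suitable open set, either $\beta$ vanishes identically and the block can be dropped, or $\beta>0$. In the latter case put
$$g=\beta^{-1/2}\Big(b,\ \sqrt{\beta^2-\|b\|^2}\Big).$$
For a unit vector $a$ we have $\beta+a^Tb=\frac12\|\beta^{1/2}(a,0)+g\|^2$. The contribution of the block is therefore a sum of terms $\|u(z)\|^2$, with $u\in\beta^{1/2}\mathbb R^d+\mathbb Rg$. The elements of this space that vanish at a given point form a subspace of dimension at most one.

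Choose a small ball on which all these maps are analytic, and translate its center to the origin. Let $U$ be the direct sum of the spaces above. It consists of analytic vector-valued functions on the ball and has two properties:

- every $f_M$ is a sum of terms $\|u\|^2$ with $u\in U$;
- the subspace $\{u\in U\mid u(0)=0\}$ has dimension at most $k+\ell$.

*Step 2: passage to polynomials.* Choose a basis $(u_i)$ of $U$ adapted to the order of vanishing at $0$. The lowest-order homogeneous Taylor terms $\hat u_i$, of degrees $d_i$, are then linearly independent. At most $k+\ell$ of the $d_i$ are positive. As $\epsilon\to0$, the functions $u_i^\epsilon(z)=\epsilon^{-d_i}u_i(\epsilon z)$ converge to $\hat u_i$ uniformly on the unit ball.

For an orthogonal $p\times p$ matrix $R$, let
$$h_R(x,y)=1-2x^TRy+\|x\|^2\|y\|^2.$$
This polynomial is nonnegative, so $h_R(z/\epsilon)$ is one of the $f_M$. For small $\epsilon$ it follows that, on the unit ball,
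$$h_R=\sum_{i,j}\Gamma^\epsilon_{ij}\,(u_i^\epsilon)^Tu_j^\epsilon\quad\text{with }\Gamma^\epsilon\succeq0.$$
Integrate over that ball. The $L^2$ Gram matrices of the $u_i^\epsilon$ have a positive definite limit, so the matrices $\Gamma^\epsilon$ are bounded. Passing to a convergent subsequence gives the polynomial identity
$$h_R=\sum_j\|v_j\|^2,\qquad v_j\in\mathrm{span}\{\hat u_i\}. \tag{11}$$

Every coordinate $\varphi$ of a $v_j$ satisfies $|\varphi(x,y)|\le1+\|x\|\|y\|$. Thus $\varphi$ has degree at most two, and $\varphi(\tau x,y/\tau)$ is bounded in $\tau>0$. It follows that $\varphi=c-x^TXy$ for a number $c$ and a matrix $X$.

For each coordinate index $\iota$, let $\mathcal X_\iota$ be the space of matrices $X$ such that $x^TXy$ is the $\iota$-th coordinate of an element of $\mathrm{span}\{\hat u_i\mid d_i=2\}$. These finitely many spaces do not depend on $R$, and each has dimension at most $k+\ell$.

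Since $h_R(0)=1$, some coordinate $\varphi$ in (11) has $c\ne0$. After division by $c$, it has the form $1-x^TXy$ with $X\in\bigcup_\iota\mathcal X_\iota$. It vanishes at the zeros $(Ry,y)$, $\|y\|=1$, of $h_R$. Hence $y^TR^TXy=1$ for all unit vectors $y$, that is,
$$X=R(I+S)\quad\text{for some }S=-S^T. \tag{12}$$

*Step 3: a dimension count.* Consider the semialgebraic set of pairs $(X,R)$ that satisfy (12), with $X\in\bigcup_\iota\mathcal X_\iota$ and $R$ orthogonal. By Step 2 it projects onto the orthogonal group. Its dimension is therefore at least $p(p-1)/2$.

Fix $X$. Then $R=X(I+S)^{-1}$ is determined by $S$, and $S^2=I-X^TX$ is prescribed. The matrix $S$ preserves the eigenspaces of $S^2$ and vanishes on its kernel. Each other eigenspace has even dimension $2e_i$, and on it $S$ is a fixed multiple of an orthogonal complex structure. These structures form the manifold $O(2e_i)/U(e_i)$, of dimension $e_i(e_i-1)$. Since $\sum_ie_i\le p/2$, the fiber over $X$ has dimension at most $\frac p2(\frac p2-1)$. Consequently,
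$$\frac{p(p-1)}2\le k+\ell+\frac p2\Big(\frac p2-1\Big),$$
which is $k+\ell\ge p^2/4$. **Q.E.D.**

Together with [9], this places the smallest order of an LMI description of $\mathcal P_{n,n}$ between $(n-2)^2/4$ and $(n-1)^2$. We do not determine the right order of magnitude when $m$ is much larger than $n$.

## 6 Applications in Robust Linear Programming

Following [13, Section 5], consider a linear constraint in which both the data and the implemented solution are perturbed:
$$(a+Pu)^T(x+E(x)v)\ge b+p^Tu\quad\text{for all }\|u\|\le1,\ \|v\|\le1. \tag{13}$$
We allow $E(x)$ to be any affine matrix function of $x$. The choice $E(x)=\delta I$ gives the additive errors of [13], and $E(x)=\delta\,\mathrm{diag}(x)$ gives relative errors. An uncertain objective can be written as one more such constraint. Condition (13) says that
$$M(x)=\begin{bmatrix}a^Tx-b&a^TE(x)\\P^Tx-p&P^TE(x)\end{bmatrix}$$
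is Lorentz-positive. Likewise, a robust conic quadratic constraint
$$\|A(u)x+b(u)\|\le c(u)^Tx+c_0(u)\quad\text{for all }\|u\|\le1,$$
with all data affine in $u$, says that a matrix affine in $x$ is Lorentz-positive. Both models therefore lead to the problem
$$\text{minimize }c^Tx\quad\text{subject to }M_i(x)\in\mathcal P_{n,m},\quad i=1,\dots,K, \tag{14}$$
where $x\in\mathbb R^d$. For simplicity we take all $M_i$ of the same size, with $3\le n\le m$.

The derivatives of the barrier (2) are explicit. Put $\lambda=\lambda(M)$, $Y=Z(M,\lambda)^{-1}$ and $Z_H=H^TJM+M^TJH$. Eliminating $\lambda$ from the Hessian of $\Phi$ gives $\nabla F(M)=-2JMY$ and
$$D^2F(M)[H,H]=\mathrm{tr}(YZ_HYZ_H)-2\,\mathrm{tr}(YH^TJH)-\frac{\big(\mathrm{tr}(YJYZ_H)\big)^2}{\mathrm{tr}(YJYJ)-\frac{n-1}{2\lambda^2}}.$$
For each coordinate direction of $x$, the matrix products cost $O(mn^2)$ operations. After that, each entry of the Hessian costs $O(mn)$.

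Suppose that (14) is strictly feasible and has a nonempty bounded solution set. Starting near the central path, the path-following method [15] with the barrier $\sum_iF(M_i(x))$ reduces the duality gap by a factor $\epsilon$ in
$$O\big(\sqrt{Kn}\,\log(1/\epsilon)\big)$$
Newton steps. Each step takes $O(Kdmn^2+Kd^2mn+d^3)$ arithmetic operations. It also requires $K$ eigenvalue problems of order $n$ and $K$ scalar equations (7), which we assume to be solved exactly.

The LMI of [9] gives $O(\sqrt{Knm}\,\log(1/\epsilon))$ steps and adds of the order of $Kn^2m^2$ variables. Special instances of (14) may have smaller descriptions, but by Theorem 5.1 no semidefinite or second order cone description of the whole cone $\mathcal P_{n,m}$ has a standard barrier with parameter $O(n)$.
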